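# INEXACT NEWTON-LIKE METHODS WITH LIMITED MEMORY: THE PRICE OF THE CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of an inexact Newton step in $\mathbb R^n$ when the derivative has condition number at most $\kappa$ and is available only through products with relative error $\theta\le 1/10$. With $O(n^2\ln (n\kappa))$ bits of memory, $O(n\ln\kappa)$ products suffice. Suppose instead that the memory is between $n^{1+\varepsilon}$ and $n^{2-\varepsilon}$ bits, that the errors are uniformly distributed, and that $n\le\kappa\le\exp(n^{\varepsilon/30})$. We show that for large $n$ the optimal number $T$ of products satisfies

$$\ln (nT)\asymp_\varepsilon \ln n+\min\Big\{\sqrt{\ln n\,\ln\kappa},\ \frac{\ln n\,\ln\kappa}{\ln(1/\theta)}\Big\}.$$

In this range the cost is therefore polynomial in $n$ exactly when $\kappa\le(n/\theta)^{O(1)}$. The lower bound holds for all randomized methods, for symmetric positive definite derivatives, and for every preconditioner that fits in the memory. Consequences for limited-memory iterations and for preconditioning conclude the paper.

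*Mathematics Subject Classification.* 65H10, 65F08, 65Y20, 68Q17.

*Key words and phrases.* Inexact Newton-like method, condition number, preconditioner, limited memory, lower bound.

## 1. INTRODUCTION

Let $F:\mathcal D\subseteq\mathbb R^n\to\mathbb R^n$ be continuously differentiable. We ask how much work is needed to approximate a regular solution $x^*$ of

$$F(x)=0. \tag{1.1}$$

The inexact Newton-like method (INLM) is

$$x_{k+1}=x_k+s_k,\qquad \mathcal B(x_k)s_k=-F(x_k)+r_k,\qquad \|\mathcal P_kr_k\|\le\theta_k\|\mathcal P_kF(x_k)\|, \tag{1.2}$$

where $\mathcal B(x_k)$ approximates $F'(x_k)$ and $\mathcal P_k$ is a preconditioner. Its local convergence was analysed by Morini [14], by Ferreira and Gonçalves [9], and by Argyros and Hilout [1]. The theorems of [1], [9] require

$$\theta_k\operatorname{cond}(\mathcal P_kF'(x_k))<1,\qquad \|\mathcal B(x_k)^{-1}F'(x_k)-I\|<1. \tag{1.3}$$

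For an ill-conditioned problem, this asks for very small errors or for a good stored approximation of the derivative. We examine whether some demand of this kind applies to every method.

The outer iteration is not the obstacle. Dembo, Eisenstat and Steihaug [6] proved that steps satisfying

$$\|F'(x_k)s_k+F(x_k)\|\le\tfrac12\|F(x_k)\| \tag{1.4}$$

give local linear convergence, whatever the condition number. The difficulty is to produce such a step. In large problems one has only products of $A=F'(x_k)$ with vectors, and these are often inexact too [19]. We assume that a request $v$ is answered by a vector $y$ with

$$\|y-Av\|\le\theta\|Av\|. \tag{1.5}$$

Equivalently, each product is exact for some $\mathcal B$ with $\|\mathcal BA^{-1}-I\|\le\theta$.

We find that the answer depends on the memory. With nearly quadratic memory, no relation between $\theta\le1/10$ and the condition number $\kappa$ is needed (Theorem 3.1). With $n^{2-\varepsilon}$ bits, polynomial cost requires $\kappa\le(n/\theta)^{O(1)}$, however the method and the preconditioner are designed (Theorem 2.1). So the restriction $\theta\kappa<1$ is necessary for limited-memory methods, up to a power and a polynomial factor in $n$. For uniformly distributed errors, we determine the logarithm of the optimal cost up to a constant factor, in the range given in the abstract (Corollary 4.1).

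The closest earlier results are of three kinds.

*Exact products.* The lower bounds of Braverman, Hazan, Simchowitz and Woodworth [3] and of Dereziński, Epperly and Meyer [7] allow unlimited memory, so they cannot exceed $n$ products. In exact integer arithmetic the condition number costs only a logarithm, by a recent theorem of Kelner [10]. In exact field arithmetic, the factorization of Eberly et al. [8] applies an inverse using $O(T)$ products and $O(n^2/T)$ stored numbers. We show that no such trade-off holds for stored bits and inexact products.

*Regression from samples.* Sharan, Sidford and Valiant [17] proved that subquadratic memory costs a factor $\ln\ln(1/\text{accuracy})$ in the number of samples. They conjectured that it also forces a polynomial dependence on the condition number. Our oracle is different, and we do not settle their conjecture.

*Nonsmooth problems.* Following a question of Woodworth and Srebro [20], memory lower bounds were obtained for nonsmooth convex minimization by Marsden et al. [13], and for feasibility problems by Blanchard [2]. We borrow from [13] the principle that a small memory holds few approximate null vectors of a random matrix, and from [2] the idea of nesting this principle over many levels. Those constructions use nonlinear oracles that display one level at a time. Here every answer contains all levels, and the method may add answers together. The cost of widely separated scales for gradient methods was studied in [11].

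We know of no earlier lower bound on the number of matrix–vector products for a linear system that is superpolynomial in $n$ and $\ln\kappa$.

## 2. LOWER COMPLEXITY BOUNDS FOR (INLM)

Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C,n_0$ denote positive absolute constants.

Let $\mathcal A(n,\kappa)$ be the set of real $n\times n$ matrices with singular values in $[1/\kappa,1]$. After scaling, (1.4) is the following task: given a unit vector $b$, and products (1.5) with $A\in\mathcal A(n,\kappa)$, find $s$ such that

$$\|As-b\|\le\tfrac12. \tag{2.1}$$

The errors are *arbitrary* if only (1.5) is assumed. They are *uniform* if, given the past, $y$ is uniformly distributed in the ball (1.5). A lower bound for uniform errors also applies to arbitrary errors.

A *method with $S$ bits and $T$ products* has a memory with at most $2^S$ states. It has free access to $b$, to a step counter, and to an unlimited random string $\omega$.

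- The initial state is any function of $A$ and $\omega$. We call it the *preconditioner*. It is supplied free of charge.
- At each of the $T$ steps, the method chooses $v\in\mathbb R^n$ from its state, receives $y$, and chooses a new state from the old state and $y$.
- The output is a function of the final state.

All these maps are Borel measurable and otherwise unrestricted. We say that the *working memory is unlimited* if only the initial state is subject to the bound $2^S$.

The main result is the following.

**Theorem 2.1.** *Let $n\ge n_0$, $\kappa\ge n$, $0<\theta\le1/10$, $S\ge n$ and $T\ge1$. Set $D=n^2/S$.*

*Assume that*

$$D\ge(\ln\kappa)^{30}, \tag{2.2}$$

*and that, under uniform errors, a method with $S$ bits and $T$ products achieves (2.1) with probability at least $1/2$ for every symmetric positive definite $A\in\mathcal A(n,\kappa)$ and every unit vector $b$.*

*Then*

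$$\ln(nT)\,\ln(nT/\theta)\ \ge\ c\,\ln D\,\ln\kappa. \tag{2.3}$$

*Moreover, if $T\le n/D$, then (2.3) holds even when the working memory is unlimited.*

The proof uses three lemmas. The first generates the errors so that an answer is usually determined by an approximation of $Av$. It is the Poisson construction of shared randomness, as in [12].

**Lemma 2.2.** *There is a random map $\mathcal O:\mathbb R^n\to\mathbb R^n$ with the following properties for each fixed $z$ and $0<\eta<\theta/2$. The vector $\mathcal O(z)$ is uniform in the ball of center $z$ and radius $\theta\|z\|$. With probability at least $1-4n\eta/\theta$,*

$$\mathcal O(\hat z)=\mathcal O(z)\quad\text{for all }\hat z\text{ with }\|\hat z-z\|\le\eta\|z\|. \tag{2.4}$$

*Proof.* Take a Poisson process of unit intensity on $\mathbb R^n\times[0,\infty)$, and regard the last coordinate as time. Let $\mathcal O(z)$ be the position of the earliest point in the stated ball, and put $\mathcal O(0)=0$. This position is uniform.

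The ball belonging to any $\hat z$ in (2.4) lies between the balls of center $z$ and radii $(\theta\pm2\eta)\|z\|$. Hence (2.4) holds if the earliest point of the larger ball lies in the smaller one. This has probability $((\theta-2\eta)/(\theta+2\eta))^n\ge1-4n\eta/\theta$. $\square$

In the next two lemmas $m,d$ are positive integers, and

$$\delta=\sqrt{m/d}\le\tfrac13 .$$

A *Gaussian* vector or matrix has independent $N(0,1/d)$ entries. We use two standard facts.

First, suppose that exact products with a Gaussian matrix $X$ and with $X^T$ are requested adaptively. Let $P$ and $Q$ be the orthogonal projections onto the spans of the vectors to which $X$ and $X^T$, respectively, have been applied. Orthogonal linear functionals of a Gaussian vector are independent. By induction, given the answers, $(I-Q)X(I-P)$ is distributed as it would be for a fresh Gaussian matrix. Thus, for unit vectors with $Pw=0$ and $Qr=0$, the next answer can be generated as

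$$Xw=QXw+(I-Q)\gamma,\qquad\text{or}\qquad X^Tr=PX^Tr+(I-P)\zeta. \tag{2.5}$$

The first terms are known from earlier answers, and $\gamma,\zeta$ are fresh Gaussian vectors.

Second, if $f\ge0$ is a 1-Lipschitz function of a Gaussian vector, then $\Pr\{f>\mathbb Ef+t\}\le e^{-dt^2/2}$ (see [5]). Consequently,

$$\mathbb Ef^2\le3\delta^2m\quad\Longrightarrow\quad\Pr\{f>4\delta\sqrt m\}\le e^{-m^2}. \tag{2.6}$$

This applies to the Frobenius distance from a Gaussian $d\times m$ matrix $Z$ to the matrices with orthonormal columns. Indeed, the square of that distance is at most $\|Z^TZ-I\|_F^2$, which has mean $m(m+1)/d$.

**Lemma 2.3.** *Let $X$ be a Gaussian $(d-m)\times d$ matrix. A deterministic procedure runs for $m$ rounds, each consisting of an exact product with $X^T$ followed by one with $X$. Let $\mathcal L$ be the span of the vectors to which $X$ is applied.*

*Then, with probability at least $1-3e^{-m^2}$, every subspace of $\mathcal L$ on which $\|Xx\|\le\delta\|x\|$ has dimension at most $102\,\delta^{1/3}m$.*

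*Proof.* Orthonormalize the requests on each side, replacing a redundant request by any new direction. Let $w_1,\dots,w_m$ be the vectors to which $X$ is applied, and put $V=[w_1,\dots,w_m]$.

In (2.5), write the fresh part of $Xw_i$ as $\alpha_ir_i$, with $\alpha_i>0$ and $\|r_i\|=1$. Immediately afterwards, make the additional request $X^Tr_i$, and let $\zeta_i$ be its fresh Gaussian vector.

The vectors $r_i$ are orthonormal. The number $r_i^TXw_l$ is zero for $l<i$, is $\alpha_i$ for $l=i$, and is $\langle\zeta_i,w_l\rangle$ for $l>i$. Therefore

$$M:=[r_1,\dots,r_m]^TXV=\operatorname{diag}(\alpha_i)+E,\qquad E=Z^TV-E_0,$$

where $Z=[\zeta_1,\dots,\zeta_m]$ and $E_0$ is the lower triangular part of $Z^TV$, including the diagonal.

Since $w_1,\dots,w_i$ are chosen before $\zeta_i$, the entries of $E_0$ on and below the diagonal are independent $N(0,1/d)$ variables. The $\alpha_i$ are distributed as the lengths of independent Gaussian vectors of dimensions $d-m-2i+1$. Hence

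$$\mathbb E(\alpha_i-1)^2\le\mathbb E(\alpha_i^2-1)^2\le 2/d+9\delta^4\le3\delta^2 .$$

By (2.6), with probability at least $1-3e^{-m^2}$, each of the following is at most $4\delta\sqrt m$: the norm $\|E_0\|_F$, the norm $\|\operatorname{diag}(\alpha_i)-I\|_F$, and the distance from $Z$ to the matrices with orthonormal columns. We work on this event.

The matrix $E$ is then within Frobenius distance $8\delta\sqrt m$ of a contraction. Its singular values $\sigma_i$ satisfy $\sum(\sigma_i-1)_+^2\le64\delta^2m$, and so

$$\operatorname{tr}(E^TE-I)_+\le16\delta m+64\delta^2m\le38\delta m.$$

Take the Cholesky factorization $U^TU=I+(E^TE-I)_+$, with $U$ upper triangular. Since $U^TU\succeq I$, all $U_{ii}\ge1$. Since $U^TU\succeq E^TE$, the matrix $K=EU^{-1}$ is a strictly upper triangular contraction. Furthermore,

$$\|E-K\|_F^2\le\|U-I\|_F^2=\operatorname{tr}U^TU-2\operatorname{tr}U+m\le38\delta m .$$

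Consider a subspace as in the statement, of dimension $q$. Let $\Pi$ be the orthogonal projection onto its coordinates in the basis $V$. Then $\|M\Pi\|\le\delta$, and

$$\|(I+K)\Pi\|_F\le(5\delta+\sqrt{38\delta})\sqrt m\le10\sqrt{\delta m}.$$

Set $\mu=\delta^{1/3}$ and $Y=(I+(1-\mu)K)^{-1}$. Because $K$ is a contraction, $\|Y\|\le1/\mu$ and $Y+Y^T\succeq0$. Because $K$ is strictly triangular, $\operatorname{tr}Y=m$. Thus $\operatorname{tr}(\Pi Y\Pi)\le m$. The identity $I=\mu Y+(1-\mu)Y(I+K)$ now gives

$$q=\operatorname{tr}\Pi\le\mu m+\frac{10\sqrt{q\delta m}}{\mu}\le\mu m+\frac q2+\frac{50\delta m}{\mu^2}.$$

Hence $q\le102\,\delta^{1/3}m$. $\square$

The next lemma supplies one level of the hard matrix. The level has a large null space, but independent approximate null vectors are expensive to find.

**Lemma 2.4.** *Let $n\ge d$, and let $G\in\mathbb R^{d\times n}$ and $H\in\mathbb R^{d\times d}$ be independent Gaussian matrices. A deterministic procedure makes at most $m$ exact products with $G^TH^THG$. Let $\mathcal V$ be the span of its requests.*

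*Then, with probability at least $1-4e^{-m^2}$, either $\|H\|>3$, or every subspace of $\mathcal V$ on which $\|Gv\|\le\delta\|v\|/12$ has dimension at most $200\,\delta^{1/3}m$.*

*Proof.* We may assume that there are $m$ orthonormal requests, forming the matrix $V=[w_1,\dots,w_m]$. Evaluate each product in four stages:

$$a_i=Gw_i,\qquad x_i=Ha_i,\qquad H^Tx_i,\qquad G^T(H^Tx_i).$$

Generate the products with $G$ and $G^T$ by (2.5), from Gaussian vectors $\gamma_i,\zeta_i$ drawn in advance and independently of $H$. Put $\Gamma=[\gamma_1,\dots,\gamma_m]$ and $\mathcal L=\operatorname{span}\{x_i\}$.

The matrix $G^T$ is applied only to vectors in $H^T\mathcal L$. So (2.5) gives $\gamma_i-a_i\in H^T\mathcal L$, and there is a linear map $x:\mathbb R^m\to\mathcal L$ with

$$\Gamma u-GVu=H^Tx(u). \tag{2.7}$$

Condition on all $\gamma_i,\zeta_i$ and on the restriction of $H$ to the range of $\Gamma$. Let the columns of $O$ be an orthonormal basis of the orthogonal complement of that range. Then $X=O^TH^T$ is a Gaussian $(d-m)\times d$ matrix. Each $x_i$ is obtained from one product with $X^T$, and each $H^Tx_i$ from the product $Xx_i$. Lemma 2.3 therefore applies to $X$ and $\mathcal L$.

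Also, by (2.6), except with probability $e^{-m^2}$, the matrix $\Gamma$ has at most $64\delta^2m$ singular values below $1/2$.

Suppose that $\|H\|\le3$, and that $\|GVu\|\le\delta\|u\|/12$ on a subspace of dimension $q$. It has a subspace of dimension at least $q-64\delta^2m$ on which $\|\Gamma u\|\ge\|u\|/2$. There, (2.7) gives

$$\|x(u)\|\ge\|u\|/12,\qquad \|Xx(u)\|=\|O^TGVu\|\le\delta\|x(u)\|.$$

Lemma 2.3 yields $q\le64\delta^2m+102\,\delta^{1/3}m\le200\,\delta^{1/3}m$. $\square$

*Proof of Theorem 2.1.* We add independent levels with rapidly decreasing weights. Because of the errors, a level affects an answer only when the request is an approximate null vector of the levels above it. We shall see that the costs of the levels multiply.

**Step 1. Parameters.** Set

$$N=n(T+1),\qquad \eta=\frac{\theta}{400nN},\qquad \Lambda=(3/\eta)^8,\qquad L=\Big\lceil\frac{25\ln N}{\ln D}\Big\rceil. \tag{2.8}$$

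Then $\Lambda\ge n^{16}$. Since $D\le n\le N$, we have

$$L\ln\Lambda\le C\,\frac{\ln(nT)\ln(nT/\theta)}{\ln D}.$$

Suppose that (2.3) fails with $c=1/C$. Then $\Lambda^L\le\kappa$. In particular, $L$ and $\ln N$ are at most $\ln\kappa\le D^{1/30}$.

Set

$$d=\Big\lfloor\frac n{10L}\Big\rfloor,\quad m=\lceil3\sqrt S\rceil,\quad \delta=\sqrt{\frac md},\quad q=\lceil200\,\delta^{1/3}m\rceil,\quad g=\Big\lfloor\frac m{6Lq}\Big\rfloor .$$

For large $n$ we have $D^{-1/2}\le\delta^2\le44LD^{-1/2}$. Thus $m/(6Lq)$ is at least a constant multiple of $D^{1/12}L^{-7/6}\ge D^{2/45}$. As $D\ge(\ln n)^{30}$, a sufficiently large $n_0$ ensures

$$\delta\le\tfrac13,\qquad \frac nD+1\le q\le\frac n{40},\qquad g\ge D^{1/25},\qquad g^L\ge N. \tag{2.9}$$

**Step 2. The matrix.** Take independent pairs $(G_j,H_j)$, $0\le j<L$, as in Lemma 2.4, and define

$$W_j=\frac1{4n}G_j^TH_j^TH_jG_j,\qquad A=\sum_{j=0}^{L-1}\Lambda^{-j}W_j+\Lambda^{-L}I. \tag{2.10}$$

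Let $\mathbf G$ be the $Ld\times n$ matrix obtained by stacking the $G_j$.

For $a\le a'$, the singular values of a Gaussian $a\times a'$ matrix lie between $(\sqrt{a'}-\sqrt a-t)/\sqrt d$ and $(\sqrt{a'}+\sqrt a+t)/\sqrt d$, except with probability $2e^{-t^2/2}$ [5]. Also, $\Pr\{\|H_j^{-1}\|>t\}\le2.35\,d/t$ [16]. Hence, with probability $1-o(1)$, for all $j$ and $x$,

$$\|H_j\|\le3,\qquad\|H_j^{-1}\|\le n^2,\qquad\|G_j\|\le\sqrt n/3,\qquad\|\mathbf G^Tx\|\ge\|x\|. \tag{2.11}$$

On this event $\|W_j\|\le1/4$, and $A$ is a symmetric positive definite member of $\mathcal A(n,\kappa)$.

If $\|Au\|\le1$, then $\|u\|\le\Lambda^L$, so $\|\sum_j\Lambda^{-j}W_ju\|\le2$. The last inequality in (2.11) gives $\|H_j^TH_jG_ju\|\le8n\Lambda^j$. Therefore

$$\|Au\|\le1\quad\Longrightarrow\quad\|u\|\le\Lambda^L,\quad\|G_ju\|\le8n^5\Lambda^j. \tag{2.12}$$

**Step 3. The experiment.** Run the method successively for $b=e_1,\dots,e_n$, starting each run from the same preconditioner. Count each output as one more request. This gives requests $v_1,\dots,v_N$. Answer $v_t$ by $\mathcal O_t(Av_t)$, where the $\mathcal O_t$ are independent copies of the map in Lemma 2.2.

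The vector $Av_t$ is independent of $\mathcal O_t$. So the errors are uniform and, with probability at least $0.99$,

$$\text{(2.4) holds for }\mathcal O_t\text{ at }z=Av_t,\text{ for every }t. \tag{2.13}$$

Divide the experiment into *units*. For the first assertion of the theorem, a unit is one request. For the second, a unit is a complete run. In both cases there are at most $N$ units, each with at most $q$ requests, by (2.9). At the start of a unit, the preconditioner and the current state together take at most $4^S$ values.

**Step 4. Imitation with few products.** Fix a level $j$, a unit, and one of these $4^S$ values. The following procedure, which we call an *imitation*, continues the experiment from that point. It knows $\omega$, all $\mathcal O_t$, and all $W_i$ with $i\ne j$. It has access to $W_j$ only through exact products.

Let $\mathcal V$ be the span of the vectors to which it has applied $W_j$, initially $\{0\}$. On the request $v$ at time $t$, let $v^\perp$ be the component of $v$ orthogonal to $\mathcal V$. Without a further product, the procedure can compute

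$$\hat z=Av-\Lambda^{-j}W_jv^\perp .$$

It answers $\mathcal O_t(\hat z)$ if

$$\Lambda^{-j}\|v^\perp\|\le\tfrac\eta2\|\hat z\|. \tag{2.14}$$

Otherwise the request is called *new*: the procedure computes $W_jv$, adds $v$ to $\mathcal V$, and answers $\mathcal O_t(Av)$. On meeting an $(m+1)$-st new request, it stops without making the product.

Everything that an imitation knows in advance is independent of $(G_j,H_j)$. Lemma 2.4 therefore applies to it. There are at most $LN4^S$ imitations, and

$$4LN4^Se^{-m^2}=o(1),$$

because $m^2\ge9S$ and $L,\ln N\le S$. So the conclusion of Lemma 2.4 holds for all imitations simultaneously with probability $1-o(1)$. Let $\mathcal E$ be the intersection of this event with (2.11) and (2.13). For large $n$, $\Pr\mathcal E\ge0.95$.

Work on $\mathcal E$, and consider an imitation started from the true preconditioner and state. If (2.14) holds, then $\|\hat z-Av\|\le\eta\|\hat z\|/2$. Hence $\|\hat z\|\le2\|Av\|$ and $\|\hat z-Av\|\le\eta\|Av\|$. By (2.13), the imitation gives the true answer. It thus reproduces the experiment until it stops.

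If (2.14) fails, then

$$\|Av\|\le\|\hat z\|+\Lambda^{-j}\|v^\perp\|\le(3/\eta)\Lambda^{-j}\|v^\perp\|.$$

Put $u_t=v_t/\|Av_t\|$, with $u_t=0$ if $v_t=0$. With $\mathcal V$ taken just before time $t$, we have shown that

$$\begin{aligned}\operatorname{dist}(u_t,\mathcal V)&\ge\Lambda^{j-1/8}&&\text{if }v_t\text{ is new},\\ \operatorname{dist}(u_t,\mathcal V)&\le\Lambda^j&&\text{otherwise}.\end{aligned} \tag{2.15}$$

**Step 5. Induction over the levels.** We claim that on $\mathcal E$ the following holds for $0\le j\le L$.

$(\mathrm P_j)$ *For any interval of at most $g^j$ consecutive units, there is a subspace of dimension at most $q$ within distance $\Lambda^{j-1/2}$ of every $u_t$ in the interval.*

Statement $(\mathrm P_0)$ holds because a unit has at most $q$ requests.

Assume $(\mathrm P_j)$ with $j<L$, and take an interval $\mathcal I$ of at most $g^{j+1}$ units. Split it into at most $g$ intervals covered by $(\mathrm P_j)$. Its vectors $u_t$ then lie within distance $\Lambda^{j-1/2}$ of one subspace of dimension at most $gq$.

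Start the imitation of level $j$ from the true state at the beginning of $\mathcal I$. Suppose it meets $r$ new requests in $\mathcal I$, counting the one at which it stops, if any. Form the matrix whose columns are the corresponding $u_t$.

By (2.15), the product of its singular values is at least $\Lambda^{(j-1/8)r}$. On the other hand, $\sqrt r\le\sqrt n\le\Lambda^{1/8}$. So all its singular values are at most $\Lambda^{L+1/8}$, and all but $gq$ of them are at most $\Lambda^{j-3/8}$. Comparing exponents gives

$$r/4\le(L+\tfrac12)gq,\qquad\text{so that}\qquad r\le6Lgq\le m.$$

The imitation therefore completes $\mathcal I$.

Let $\mathcal V$ be its final space. Let $\mathcal K$ be spanned by the right singular vectors of $G_j|_{\mathcal V}$ with singular values at most $\delta/12$. On $\mathcal E$ we have $\dim\mathcal K\le q$.

For a request in $\mathcal I$, let $u_t'$ be the projection of $u_t$ onto $\mathcal V$. By (2.15), $\|u_t-u_t'\|\le\Lambda^j$. By (2.11) and (2.12), $\|G_ju_t'\|\le9n^5\Lambda^j$. Since $\delta\ge n^{-1/2}$ and $\Lambda\ge n^{16}$,

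$$\operatorname{dist}(u_t,\mathcal K)\le\Lambda^j+\frac{108\,n^5}{\delta}\Lambda^j\le\Lambda^{j+1/2}.$$

This proves $(\mathrm P_{j+1})$.

**Step 6. Most runs fail.** Since $g^L\ge N$, statement $(\mathrm P_L)$ covers the whole experiment. Let $\mathcal K$ be the subspace it provides. Let $\Pi$ project onto the orthogonal complement of the sum of $\mathcal K$ and the row space of $\mathbf G$. Then

$$\Pi A=\Lambda^{-L}\Pi,\qquad\operatorname{rank}(I-\Pi)\le q+Ld\le n/8.$$

If the output $s$ of run $i$ satisfies (2.1), then $\|As\|\le3/2$. Hence

$$\|\Pi As\|=\Lambda^{-L}\|\Pi s\|\le\tfrac32\Lambda^{-1/2}\le0.1 .$$

It follows that $\|\Pi e_i\|\le0.6$, and $\|(I-\Pi)e_i\|^2\ge0.64$. But $\sum_i\|(I-\Pi)e_i\|^2\le n/8$. So on $\mathcal E$ at most $n/5$ runs succeed, and the expected number of successful runs is at most $n/5+0.05n=n/4$.

By hypothesis and (2.11), this expectation is at least $(1-o(1))n/2$. The contradiction proves both assertions. $\square$

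**Remark 2.5.** Theorem 2.1 remains true, with success probability $2/3$ in place of $1/2$, if the method may also request values $F(v)=Av-b$ with uniform relative error $\theta$.

To see this, use products of relative error $\theta_1=\theta/(200nT)$. Let $y$ be such an approximation of $Av$. If $\|y-b\|\le1/4$, stop and output $v$, which satisfies (2.1). Otherwise $\|Av\|\le6\|F(v)\|$, so $y-b$ approximates $F(v)$ with relative error at most $6\theta_1$. Give the method $\mathcal O_t(y-b)$, or $\mathcal O_t(y)$ if it asked for a product, with the maps $\mathcal O_t$ drawn from the random string.

By Lemma 2.2, all these answers agree with $\mathcal O_t(F(v))$ or $\mathcal O_t(Av)$, except with probability $24nT\theta_1/\theta<1/6$. The $O(\ln(2T))$ bits that record the stopping time do not affect the union bound in Step 4. Replacing $\theta$ by $\theta_1$ changes only the constant in (2.3).

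## 3. UPPER COMPLEXITY BOUNDS FOR (INLM)

The methods of this section need no preconditioner, no symmetry, and no products with $A^T$. The first combines the rank-one update of Broyden [4] with space dilation in the manner of Shor [18].

**Theorem 3.1.** *Let $\kappa\ge2$ and $\theta\le1/10$. There is a deterministic method with $O(n^2\ln(n\kappa))$ bits and $O(n\ln\kappa)$ products that achieves (2.1) for all $A\in\mathcal A(n,\kappa)$, all unit vectors $b$, and arbitrary errors.*

*Proof.* Store matrices $X$ and $M$, initially $I$ and $0$. Write $Z=AX$ and $E=Z-M$. At each step choose a unit vector $u$ with $Mu\in\mathbb Rb$. This is possible because $(I-bb^T)M$ is singular. Request $Xu$. The answer satisfies $\|y-Zu\|\le\|y\|/9$. There are three cases.

(i) If $\|y\|\le1$, replace $X$ by $X(I+uu^T)$ and $M$ by $M+(2y-Mu)u^T$. Then $|\det Z|$ doubles, $\|Z\|_F^2$ increases by at most $4$, and $\|E\|_F^2$ increases by at most $4/81$.

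(ii) If $\|y\|>1$ and $\operatorname{dist}(y,\mathbb Rb)>\|y\|/3$, replace $M$ by $M+(y-Mu)u^T$. Then $\|Eu\|$ falls from at least $2\|y\|/9$ to at most $\|y\|/9$, and $E$ is unchanged on $u^\perp$. So $\|E\|_F^2$ decreases by at least $1/27$.

(iii) Otherwise output $s=\langle y,b\rangle Xu/\|y\|^2$. Then $\|As-b\|\le\frac13+\frac19<\frac12$.

After $p$ steps of type (i), the arithmetic–geometric mean inequality gives

$$4^p\kappa^{-2n}\le(\det Z)^2\le(1+4p/n)^n.$$

Hence $p=O(n\ln\kappa)$. Since initially $\|E\|_F^2\le n$, there are at most $27n+2p$ steps of type (ii).

Finally, round $X$ and $M$ after each step to absolute accuracy $(n\kappa)^{-C}$. During the first $O(n\ln\kappa)$ steps, the norms of $Z$, $E$, $M$ and $X=A^{-1}Z$ are polynomial in $n\kappa$. Also $\|X^{-1}\|\le2$, since dilations do not decrease the least singular value. For large $C$, all roundings together change each of $\|Z\|_F^2$, $\|E\|_F^2$ and $\ln|\det Z|$ by at most $1$. The counts above keep their order, and the slack in (iii) allows the output to be rounded too. $\square$

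The second method builds a product of preconditioners, and recomputes their entries whenever they are needed. To make the recomputed values consistent, we use randomly shifted rounding, as in Saks and Zhou [15].

**Theorem 3.2.** *Let $n\ge n_0$, $n\le\kappa\le e^n$ and $0<\theta\le1/10$. In each of the following situations, a randomized method with $O(n\ln^2\kappa)$ bits and $T$ products achieves (2.1) with probability at least $2/3$, for all $A\in\mathcal A(n,\kappa)$ and all unit vectors $b$.*

(a) *For arbitrary errors and $\theta\le n^{-12}$, one can take*

$$\ln T\le C\ln n\,\Big(1+\frac{\ln\kappa}{\ln(1/\theta)}\Big).$$

(b) *For uniform errors, one can take $\ln T\le C\sqrt{\ln n\,\ln\kappa}$.*

*Proof.* (a) By increasing $\theta$ if necessary, we may assume $\theta\ge(n\kappa)^{-12}$. Choose powers of two $\mu=2^{-h}$ and $\nu$, and an integer $J$, with

$$\sqrt\theta\le\mu<2\sqrt\theta,\qquad \frac\mu{2n}<\nu\le\frac\mu n,\qquad J=\Big\lceil\frac{4\ln\kappa}{\ln(1/\theta)}\Big\rceil\le n.$$

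Let $\xi_0,\dots,\xi_J$ be independent and uniform in $[0,1)$. Starting from $X_0=I$, define

$$Z_j=AX_j,\qquad (Y_j)_{il}=\nu\big\lfloor (Z_j)_{il}/\nu+\xi_j\big\rfloor,$$

$$R_j=\sum_{i=0}^h2^{-i}(Y_j^TY_j+4^{-i}I)^{-1},\qquad X_{j+1}=X_jR_j. \tag{3.1}$$

Thus $\|Y_j-Z_j\|\le\mu$. The method outputs an approximation of $s=X_JY_J^{-1}b$.

*Convergence.* The function $\phi(t)=\sum_{i=0}^h2^{-i}/(t^2+4^{-i})$ satisfies

$$\frac1{10\max(t,\mu)}\le\phi(t)\le\frac4{\max(t,\mu)}\qquad(0\le t\le9). \tag{3.2}$$

For the upper bound, split the sum at $2^{-i}=t$ and sum two geometric series. For the lower bound, keep the term with the largest $2^{-i}\le\max(t,\mu)$.

Suppose $\|Z_j\|\le8$, as holds for $j=0$. Then (3.2) gives $\|R_j\|\le4/\mu$ and

$$\|Z_{j+1}\|\le\|Y_jR_j\|+\mu\|R_j\|\le8.$$

It also gives $\|R_j^{-1}w\|\le10(\|Z_jw\|+2\mu\|w\|)$ for all $w$. Consequently

$$\|Z_{j+1}^{-1}\|\le10+20\mu\|Z_j^{-1}\|.$$

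For large $n$, $20\mu\le\theta^{1/4}\le1/2$. Thus $\|Z_J^{-1}\|\le20+\theta^{J/4}\kappa\le21$ and $\|Y_J^{-1}\|\le42$. It follows that $\|As-b\|\le42\mu\le1/4$.

*Access to $Y_j$.* If $\|v-X_je_i\|\le\theta$, the answer to the request $v$ is within $10\theta$ of $Z_je_i$. Rounding it gives the column $Y_je_i$ exactly, unless some $(Z_j)_{li}/\nu+\xi_j$ is within $10\theta/\nu$ of an integer.

Since $Z_j$ is independent of $\xi_j$, this exception occurs for some $j,l,i$ with probability at most

$$20(J+1)n^2\theta/\nu\le80/n^2.$$

The exceptional event does not depend on the errors. We work outside it, and let the method stop if it exceeds its budget.

*Cost.* We have $(4/\mu)^J\le\kappa^C$ and $\theta\ge\kappa^{-24}$. So, in applying $R_{j-1},\dots,R_0$ successively, it suffices to keep each intermediate vector to $\ell=O(\ln\kappa)$ bits per entry.

Given access to the columns of $Y_j$, we can apply $R_j$ to such a vector with $O(n\ell)$ bits and $n^C$ column accesses. The same holds for $Y_J^{-1}$. Indeed, by Cramer's rule it suffices to compute determinants of integer matrices with $O(\ell)$-bit entries, each entry being available from at most two columns.

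Such a determinant has $O(n\ell)$ bits. We assemble it by Chinese remaindering from its residues modulo $O(n\ell)$ successive primes greater than $n$. Modulo each prime, Newton's identities give the determinant from the traces of the first $n$ powers of the matrix. These traces are computed by applying the matrix repeatedly to one coordinate vector at a time, storing $O(n)$ residues.

If $c_j$ products are needed for one column of $Y_j$, then

$$c_j\le1+n^C(c_0+\dots+c_{j-1}).$$

The total is $n^{O(J+1)}$. The recursion has depth $O(J+1)$, so the memory is $O((J+1)n\ell)=O(n\ln^2\kappa)$.

(b) Run the method of (a) with parameter $\theta_1=n^{-12}\exp(-\sqrt{\ln n\ln\kappa})$. Replace each answer by the average of $\lceil n^4\theta_1^{-2}\rceil$ answers to the same request.

All requests satisfy $\|Av\|\le9$. The errors being averaged are therefore independent, centered, and of norm at most $1$. By Hoeffding's inequality in each coordinate, their average has norm at most $\theta_1$, except with probability $2ne^{-n^3/2}$. There are at most $n^{O(n)}$ averages, so all are accurate with probability $1-o(1)$.

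Keeping the partial sums to $O(\ln\kappa)$ bits adds an error of at most $\theta_1$. Each column of $Z_j$ is thus obtained within $10\theta_1$, as (a) requires. Finally,

$$\ln T\le C\Big(\ln n+\ln\frac1{\theta_1}+\frac{\ln n\ln\kappa}{\ln(1/\theta_1)}\Big)=O\big(\sqrt{\ln n\ln\kappa}\big).\qquad\square$$

## 4. SPECIAL CASES AND APPLICATIONS

Let $T^*\ge1$ be the least number of products with which a method with $S$ bits achieves (2.1) with probability at least $2/3$, under uniform errors, for all $A\in\mathcal A(n,\kappa)$ and all unit vectors $b$.

**Corollary 4.1.** *Let $0<\varepsilon\le1/2$, and let $n$ be sufficiently large in terms of $\varepsilon$. Assume*

$$n^{1+\varepsilon}\le S\le n^{2-\varepsilon},\qquad n\le\kappa\le\exp(n^{\varepsilon/30}),\qquad0<\theta\le1/10.$$

*Set*

$$\Psi=\ln n+\min\Big\{\sqrt{\ln n\,\ln\kappa},\ \frac{\ln n\,\ln\kappa}{\ln(1/\theta)}\Big\}.$$

*Then*

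$$c\,\varepsilon\,\Psi\le\ln(nT^*)\le C\,\Psi. \tag{4.1}$$

*The same bounds hold if $A$ is restricted to be symmetric positive definite, or if no preconditioner is supplied. In particular, for fixed $\varepsilon$ and within this range, $T^*\le n^{O(1)}$ if and only if $\kappa\le(n/\theta)^{O(1)}$.*

*Proof.* Put $t=\ln(nT^*)\ge\ln n$. Theorem 2.1 gives

$$t\,\big(t+\ln(1/\theta)\big)\ge c\,\varepsilon\ln n\ln\kappa .$$

One of $t^2$ and $t\ln(1/\theta)$ is at least half of the right side. This yields the lower bound.

For the upper bound, use Theorem 3.2(a) if $\ln(1/\theta)\ge12\sqrt{\ln n\ln\kappa}$, and Theorem 3.2(b) otherwise. The last assertion holds because $\Psi=O(\ln n)$ exactly when $\ln\kappa=O(\ln(n/\theta))$. $\square$

**Case 1: (Small errors)** If $\theta\kappa\le1$, the analogue of (1.3) without preconditioning, then $\Psi\le2\ln n$. Under the assumptions of Corollary 4.1, polynomially many products suffice.

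**Case 2: (Fixed relative error)** For fixed $\theta$ and $\varepsilon$, (4.1) becomes

$$nT^*=\exp\big(\Theta(\sqrt{\ln n\,\ln\kappa})\big).$$

The lower bound covers restarted or truncated Krylov methods, limited-memory quasi-Newton methods, and Anderson acceleration, provided their total storage is at most $n^{2-\varepsilon}$ bits. Variable and nested preconditioning are included. By Remark 2.5, it also covers the minimization of a convex quadratic from gradients with relative error $\theta$, when the goal is to halve the norm of the gradient.

In contrast, suppose that $F'(x)\in\mathcal A(n,\kappa)$ near $x^*$. With $O(n^2\ln(n\kappa))$ bits, Theorem 3.1 produces each step (1.4) from $F(x_k)$ using $O(n\ln\kappa)$ products. The resulting iteration converges locally by [6].

**Case 3: (Stored preconditioners)** Fix $\varepsilon\in(0,1)$ and $\theta\in(0,1/10]$, and let $\kappa=(n/\theta)^{C/\varepsilon}$ with $C$ large. Allow unlimited working memory and any preconditioner of $n^{2-\varepsilon}$ bits. For large $n$, (2.3) is false whenever $T\le n$. The second assertion of Theorem 2.1 then gives

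$$T>n^{1-\varepsilon}.$$

Without any preconditioner, $O(n\ln n)$ products suffice by Theorem 3.1. With a preconditioner of $O(n^2\ln n)$ bits, namely a rounded inverse, no product is needed. So already for polynomially conditioned positive definite matrices, a preconditioner of $n^{2-\varepsilon}$ bits improves the worst-case cost by at most a factor $O(n^\varepsilon\ln n)$.

**Example 4.2.** Let $\theta=10^{-16}$ and $\kappa=\exp(\ln^4n)$. With $O(n^2\ln^4n)$ bits, $O(n\ln^4n)$ products suffice. With $n^2/\ln^{120}n$ bits, (2.3) gives $T\ge n^{\ln n}$ for large $n$. A polylogarithmic change in memory thus separates nearly linear from superpolynomial cost.

**Remark 4.3.** The constants in (4.1) are not determined. The matrices (2.10) are dense, and the lower bound says nothing about exact products. For arbitrary errors the lower bound remains valid, but we have matched it only when $\ln(1/\theta)\ge12\sqrt{\ln n\ln\kappa}$. For larger arbitrary errors the true cost may be higher.

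## REFERENCES

1. I.K. Argyros, S. Hilout, Local convergence analysis of inexact Newton-like methods, *J. Nonlinear Sci. Appl.* 2 (2009), 11–18.
2. M. Blanchard, Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems, *Proc. FOCS*, 2024.
3. M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, The gradient complexity of linear regression, *Proc. COLT*, 2020.
4. C.G. Broyden, A class of methods for solving nonlinear simultaneous equations, *Math. Comp.* 19 (1965), 577–593.
5. K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, 2001, 317–366.
6. R.S. Dembo, S.C. Eisenstat, T. Steihaug, Inexact Newton methods, *SIAM J. Numer. Anal.* 19 (1982), 400–408.
7. M. Dereziński, E.N. Epperly, R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.
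8. W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann, G. Villard, Faster inversion and other black box matrix computations using efficient block projections, arXiv:cs/0701188, 2007.
9. O.P. Ferreira, M.L.N. Gonçalves, Local convergence analysis of inexact Newton-like methods under majorant condition, arXiv:0807.3903, 2008.
10. J.A. Kelner, Solving linear systems in $\widetilde O(mn\log\frac{\kappa}{\epsilon})$ bit operations, arXiv:2609.38101, 2026.
11. J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan, Big-step-little-step: efficient gradient methods for objectives with multiple scales, *Proc. COLT*, 2022.
12. C.T. Li, A. El Gamal, Strong functional representation lemma and applications to coding theorems, *IEEE Trans. Inform. Theory* 64 (2018), 6967–6978.
13. A. Marsden, V. Sharan, A. Sidford, G. Valiant, Efficient convex optimization requires superlinear memory, *Proc. COLT*, 2022.
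14. B. Morini, Convergence behaviour of inexact Newton methods, *Math. Comp.* 68 (1999), 1605–1613.
15. M. Saks, S. Zhou, $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$, *J. Comput. System Sci.* 58 (1999), 376–403.
16. A. Sankar, D.A. Spielman, S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, *SIAM J. Matrix Anal. Appl.* 28 (2006), 446–476.
17. V. Sharan, A. Sidford, G. Valiant, Memory-sample tradeoffs for linear regression with small error, *Proc. STOC*, 2019.
18. N.Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer, Berlin, 1985.
19. V. Simoncini, D.B. Szyld, Theory of inexact Krylov subspace methods and applications to scientific computing, *SIAM J. Sci. Comput.* 25 (2003), 454–477.
20. B. Woodworth, N. Srebro, Open problem: the oracle complexity of convex optimization with limited memory, *Proc. COLT*, 2019.
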